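# The Price of Universal Optimality in Agnostic Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

If prior knowledge arranges the candidate models into nested classes, can a learner perform as well as if it had been told which class to use? Yu and Avestimehr showed that it can when the loss is unrestricted, found a particular loss for which it cannot, and left general losses open. We determine the worst-case price of this universal optimality over all bounded losses. The benchmark for a class is its distribution-free minimax error among learners that output a member of that class. Consider any loss in $[0,1]$ and any finite nested sequence of classes with known benchmarks. We show that one algorithm matches all the benchmarks, at the same sample size $n$ and confidence $1-\delta$, up to an additive term $\log(1/\delta)/n$ and a factor $O(1+\log\log n/\log(1/\delta))$. This factor is necessary even for a convex quadratic loss, and the optimal trade-off between classes is a Kraft inequality over error scales. We assume no convexity, margin condition or uniform convergence. Instead, we prove that learnability alone implies a variance bound, a bound on overfitting, and learnability from a fraction of the sample.

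## 1 Introduction

Experience with earlier tasks often tells a learner which models to try first. It rarely says how far down the list a good model lies. An algorithm is *universally optimal* if, wherever that model lies, it does about as well as an algorithm that was told the position and discarded the rest of the list.

Yu and Avestimehr [17] formalized this goal as agnostic transfer learning. For unrestricted losses, they proved that regularized empirical risk minimization is universally optimal, with error of order $\sqrt{\log(k/\delta)/n}$ at the $k$-th hypothesis for $k>1$. Losses used in practice have more structure, and they often allow much smaller errors. For this generalized framework, the same authors gave an example in which universal optimality fails, and asked what can be achieved.

Three difficulties arise for a general loss.

- The errors to be matched may be far below $n^{-1/2}$, which is the noise level of a generic comparison between two models.
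- A class may be learnable although its empirical risks do not converge uniformly [13]. The usual complexity penalties are then too large.
- Setting data aside for model selection might be costly, because an algorithm that succeeds with $n$ samples comes with no guarantee for $n/2$.

We show that all three can be overcome for every bounded loss, and we find the price that remains.

**Theorem (Informal).** *Fix a loss in $[0,1]$ and classes $\mathcal H_1\subseteq\dots\subseteq\mathcal H_K$. Suppose that, for a known $\beta_k$, some learner with outputs in $\mathcal H_k$ has excess risk at most $\beta_k$ over $\mathcal H_k$, with $n$ samples and probability $1-\delta$, under every distribution. Then one algorithm with $n$ samples achieves, with probability $1-\delta$ and for all $k$,*

$$R(\hat h)\le\inf_{h\in\mathcal H_k}R(h)+O\!\left(1+\frac{\log\log n}{\log(1/\delta)}\right)\left(\beta_k+\frac{\log(1/\delta)}{n}\right).$$

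*In the worst case over such problems, the factor cannot be improved.*

The algorithm selects a class by structural risk minimization, using the minimax errors themselves to set the penalties. This works because the existence of a good learner, however it operates, forces the class to have the regularity that model selection theory usually assumes.

**Practical application.** A device may hold a pretrained model and several nested ways to fine-tune it, each with its own training procedure and distribution-free guarantee. Our algorithm nearly matches all these guarantees at once. With probability $1-\delta$, its output is also no worse than the pretrained model. The result is information-theoretic: we do not address running time, and the constants are large.

Section 2 reviews related results, and Section 3 gives the definitions. Section 4 states our results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 explains the choice of benchmark. The appendices prove the regularity theorem behind the upper bound.

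## 2 Prior works

Structural risk minimization is due to Vapnik [16]. Its extensions to fast rates use variance conditions together with bounds on localized empirical processes [7, 9]. The closest results concern nested classes. Bartlett [2] showed that suitable estimation error bounds can serve as penalties, and Arlot and Bartlett [1] obtained adaptation to class-dependent margin conditions with local Rademacher penalties. Our comparison of nested classes follows this line. Those penalties need not be close to the minimax error, and they are uninformative for problems that can only be learned through stability. Hold-out selection [9] accepts arbitrary learners, but it needs a variance condition to get below $n^{-1/2}$, and it competes with learners trained on part of the sample.

Shalev-Shwartz, Shamir, Srebro and Sridharan [13] proved that learnability implies convergence of the minimal empirical risk to the optimal risk. Their proof, from which we take the idea of running a learner on resampled data, loses a polynomial in the sample size and an additive $n^{-1/2}$. We need a version at the minimax rate, with exponential tails. Such tails were obtained by Boucheron and Massart [4] under complexity and margin assumptions. Variance conditions that suffice for fast rates are studied in [15], and two-point arguments showing that competing minimizers force slow rates appear in [8, 11]. Our proofs also use the exponential weights of the Bayesian bootstrap [12], lineage counting in the Wright–Fisher model [6], and confidence boosting under a variance condition [10].

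The lower bound uses the mixture argument familiar from adaptive testing, where an iterated logarithm also appears [14]. The cost of adapting to unknown discrepancies between data sources is a different question, studied for example in [5].

## 3 Preliminaries

The learner receives $n$ i.i.d. data points $\xi=(x,y)$ from an unknown distribution $P$. It knows the hypothesis set $\mathcal H$ and a loss $l(\xi,h)\in[0,1]$. We write $l_h=l(\cdot,h)$, $Q[g]=\int g\,dQ$ and $R(h)=P[l_h]$. The empirical measure of $m$ samples is $\hat P_m$. Algorithms may be randomized. We assume that the loss and the infima below are measurable.

Since the loss is known, we fix it throughout. For a family $\mathcal L_{\rm sub}$ of losses as in [17], our upper bound applies to each member.

Let $0<\delta\le\frac14$ and $L=\log(1/\delta)$, with natural logarithms. As in [17], a *learning error function* $\{\epsilon_h^*\}_{h\in\mathcal H}$ is *achievable* if some algorithm satisfies
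$$\mathbb P[R(\hat h)-R(h)\le\epsilon_h^*]\ge1-\delta$$
whenever $h$ minimizes $R$ over $\mathcal H$.

For a class $\mathcal G\subseteq\mathcal H$, a hypothesis $h\in\mathcal G$ and a finite measure $Q$ of total mass $|Q|$, define
$$\Delta(Q,h)=Q[l_h]-\inf_{f\in\mathcal G}Q[l_f].$$
This lies in $[0,|Q|]$. It is a supremum of linear functions of $Q$, so it is convex and positively homogeneous.

**Definition 1.** A class $\mathcal G$ is *$(n,\delta,b)$-learnable* if some algorithm $A$, with $n$ samples and outputs in $\mathcal G$, satisfies $\mathbb P[\Delta(P,A)\le b]\ge1-\delta$ for every $P$.

The infimum of such $b$ is the minimax error of a learner that has discarded every hypothesis outside $\mathcal G$. This is our benchmark. We round it to the values
$$b_s=2^sL/n,\qquad s=0,1,2,\dots$$
A *scale* $s$ is *fast* if $b_s\le\sqrt{L/n}$, that is, if $4^s\le n/L$. Otherwise it is *slow*. When $n\ge L$, we denote the largest fast scale by $s^*$.

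**Definition 2.** A *hierarchy* consists of a hypothesis $h_0$, a finite set $\mathcal S$ of scales, and classes $\mathcal G_s\ni h_0$ for $s\in\mathcal S$. The classes increase with $s$, and $\mathcal G_s$ is $(n,\delta,b_s)$-learnable.

The classes may be infinite. The letter $C$ denotes a universal constant that may change between occurrences. We use the Hoeffding, Bernstein, Chernoff, Pinsker and bounded differences inequalities in their standard forms [3]. We also use the following consequence of Cauchy–Schwarz. If $\mathbb Q$ has density $\Lambda$ with respect to $\mathbb P$, then for every event $E$,
$$\mathbb Q[E]^2\le\mathbb P[E]\;\mathbb E_{\mathbb P}[\Lambda^2].\tag{1}$$

## 4 Main Results

The first two theorems identify the error targets that can be guaranteed for every hierarchy on a given set of scales.

**Theorem 1 (Algorithmic Upper Bound).** *Fix any loss in $[0,1]$ and any hierarchy. Let $(t_s)_{s\in\mathcal S}$ be nondecreasing, with $t_s\ge b_s$ and*
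$$\sum_{s\in\mathcal S,\ s\text{ fast}}\exp(-nt_s/2^s)\le\delta.\tag{2}$$
*There is an algorithm with $n$ samples such that, for every $P$, with probability at least $1-\delta$,*
$$R(\hat h)\le R(h_0)\qquad\text{and}\qquad R(\hat h)\le\inf_{h\in\mathcal G_s}R(h)+Ct_s\quad\text{for all }s\in\mathcal S.$$

In particular, one can achieve $\epsilon^*_{h_0}=0$ together with $\epsilon_h^*\le Ct_s$ for all $h\in\mathcal G_s$.

**Theorem 2 (Matching Lower Bound).** *For every $n$, $\delta$ and nonempty set $\mathcal S$ of fast scales, there are a convex quadratic loss in $[0,1]$ and a hierarchy on $\mathcal S$ with the following property. If an achievable learning error function satisfies $\epsilon_h^*\le t_s$ for all $s\in\mathcal S$ and $h\in\mathcal G_s$, then*
$$\sum_{s\in\mathcal S}\exp(-500\,nt_s/2^s)\le\delta.$$

**Corollary 1 (Price of Universal Optimality).** *Let $\rho=1+\log\log(16n)/L$.*

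*(i) Fix any loss in $[0,1]$. Let $h_0\in\mathcal H_1\subseteq\dots\subseteq\mathcal H_K$, where $\mathcal H_k$ is $(n,\delta,\beta_k)$-learnable. There is an algorithm with $n$ samples such that, for every $P$, with probability at least $1-\delta$, we have $R(\hat h)\le R(h_0)$ and*
$$R(\hat h)\le\inf_{h\in\mathcal H_k}R(h)+C\rho\,(\beta_k+L/n)\quad\text{for all }k.$$
*For each $k$ with $\beta_k>\sqrt{L/n}$, the last term can be replaced by $C\beta_k$.*

*(ii) If $n\ge L$, there are a loss and classes as in (i) for which every achievable learning error function satisfies $\sup_{h\in\mathcal H_k}\epsilon_h^*\ge\rho(\beta_k+L/n)/3000$ for some $k$.*

**Remark 1 (Ranking the Scales).** Up to constant factors, (2) says that the fast scales can be given distinct ranks $\sigma(s)\in\{1,2,\dots\}$ with $t_s\ge2^s\log(\sigma(s)/\delta)/n$. Indeed, the $j$-th largest term of (2) is at most $\delta/j$, and conversely $\sum_j(\delta/j)^2\le\delta$. The logarithm of a rank from [17] therefore survives for general losses, but what is ranked is a scale of error. There are only $O(\log n)$ fast scales, however many classes there are.

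**Remark 2 (Comparison to Unrestricted Losses).** The first $k\ge2$ hypotheses of a ranking are learnable with error of order $\sqrt{\log(k/\delta)/n}$ for every loss. These errors lie in the slow range, so Corollary 1 recovers the upper bound of [17]. The counterexample in [17, Theorem 4] has a class whose minimax error is far below $1/n$. It shows that an additive term of order $1/n$ is needed in Corollary 1.

**Remark 3 (Why No Assumptions Are Needed).** Theorem 1 rests on the following statement about a single class, proved in Appendix A.

**Theorem 3 (Regularity of Learnable Classes).** *Let $\mathcal G$ be $(n,\delta,b)$-learnable for a loss in $[0,1]$, where $b\ge L/n$, and put $B=nb/L$. The following hold for every $P$, all $h,h'\in\mathcal G$ and all $1\le m\le n$.*

*(a) $P[(l_h-l_{h'})^2]\le2^{10}B\,\big(\Delta(P,h)+\Delta(P,h')+b\big)$.*

*(b) For every $x\ge0$, with probability at least $1-e^{-x}$,*
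$$\Delta(\hat P_m,h)\le2\Delta(P,h)+CB(L+x)/m.$$

*(c) $\mathcal G$ is $(m,\delta/2,C(n/m)^2b)$-learnable.*

The three parts address the three difficulties in Section 1. Part (a) is a Bernstein-type variance condition. Part (b) says that the minimal empirical risk is accurate at the minimax rate, even when the hypothesis attaining it generalizes badly. Part (c) says that above $L/n$, losing half the data costs only a constant factor.

## 5 Algorithmic Upper Bound

If $n\le L$, then every $t_s$ is at least $1$, and returning $h_0$ proves Theorem 1. Assume $n>L$. Algorithm 1 uses a universal constant $\kappa$, which is fixed in the analysis.

**Algorithm 1** Structural Risk Minimization with Minimax Penalties

1. **Input:** $n$ samples, the loss, a hierarchy, and targets $(t_s)$.
2. **Round** each $t_s$ up to a power of two. For each resulting value, keep only the class of largest scale. Call the classes and values $(\mathcal C_j,p_j)$ for $j=1,\dots,J$, in increasing order, and set $(\mathcal C_0,p_0)=(\{h_0\},0)$.
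3. **Compute** $\hat V_j=\inf_{h\in\mathcal C_j}\hat P_m[l_h]$ from the first $m=\lfloor n/2\rfloor$ samples.
4. **Find** $\hat\jmath\in\arg\min_j(\hat V_j+\kappa p_j)$.
5. **Return** $h_0$ if $\hat\jmath=0$. Otherwise, run the learner of Theorem 3(c) for $\mathcal C_{\hat\jmath}$ on $m$ of the remaining samples and return its output.

By construction $p_j\ge2p_{j-1}$, and each $\mathcal G_s$ lies in some $\mathcal C_j$ with $p_j\le2t_s$. Put $V_j=\inf_{h\in\mathcal C_j}R(h)$. It suffices to prove $R(\hat h)\le V_k+Cp_k$ for all $k=0,\dots,J$.

The individual values $\hat V_j$ may fluctuate by $n^{-1/2}$. The next lemma shows that their differences are accurate enough.

**Lemma 1.** *There is a universal $C_1$ such that, with probability at least $1-\delta/2$, for all $0\le i<j\le J$,*
$$\tfrac12(V_i-V_j)-C_1p_j\;\le\;\hat V_i-\hat V_j\;\le\;\tfrac32(V_i-V_j)+C_1p_j.\tag{3}$$

*Proof.* In the setting of Theorem 3, fix $h,h'\in\mathcal G$ and put $g=l_h-l_{h'}$. Bernstein's inequality and part (a) give, with probability at least $1-2e^{-x}$,
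$$\big|\hat P_m[g]-P[g]\big|\le\sqrt{\frac{2P[g^2]x}{m}}+\frac{4x}{3m}\le\frac{\Delta(P,h)+\Delta(P,h')+b}{2}+\frac{CBx}{m}.\tag{4}$$

Set $\tau_s=nt_s/2^s$ for fast $s$ and $\tau_s=nb_s^2$ for slow $s$. The slow scale $s^*+i$ has $\tau_s\ge4^{i-1}L$. Together with (2), this gives $\tau_s\ge L$ for all $s$, and $\sum_se^{-\tau_s}\le3\delta$.

Choose $f_j\in\mathcal C_j$ with $R(f_j)\le V_j+p_j$. Fix $j\ge1$, let $s$ be the scale of $\mathcal C_j$, and put $x=4\tau_s$. We claim that, with probability at least $1-3e^{-x}$,
$$0\le\hat P_m[l_{f_j}]-\hat V_j\le Cp_j,\qquad\big|(\hat P_m-P)[l_{f_{j-1}}-l_{f_j}]\big|\le\tfrac12(V_{j-1}-V_j)+Cp_j.\tag{5}$$
Apply Theorem 3 to $\mathcal C_j$, which contains both hypotheses, with $b=b_s\le p_j$ and $B=2^s$. Note that $m\ge n/3$.

- If $s$ is fast, then $B(L+x)/m\le Ct_s\le Cp_j$. The two bounds follow from part (b) and from (4).
- If $s$ is slow, then $\sqrt{x/m}\le Cp_j$. Integrating part (b) shows that $\hat P_m[l_{f_j}]-\hat V_j$ has mean at most $Cp_j$. One sample changes it by at most $2/m$, so the bounded differences inequality gives the first bound. Hoeffding's inequality gives the second.

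The failure probabilities sum to at most $3\sum_se^{-4\tau_s}\le9\delta/64$. The first bound in (5) holds trivially for $j=0$. Hence, outside the failure events, for every $j\ge1$,
$$\big|(\hat V_{j-1}-\hat V_j)-(V_{j-1}-V_j)\big|\le\tfrac12(V_{j-1}-V_j)+Cp_j.$$
Summing over consecutive indices, and using $p_{i+1}+\dots+p_j\le2p_j$, gives (3). ∎

*Proof of Theorem 1.* The index $\hat\jmath$ depends only on the first $m$ samples. By Theorem 3(c), there is a universal $C_2$ such that, with probability at least $1-\delta/2$,
$$R(\hat h)\le V_{\hat\jmath}+C_2p_{\hat\jmath}.\tag{6}$$
Set $\kappa=2C_1+3C_2$. Assume (3) and (6), and fix $k$.

If $\hat\jmath>k$, the selection rule gives $\hat V_k-\hat V_{\hat\jmath}\ge\kappa(p_{\hat\jmath}-p_k)\ge\kappa p_{\hat\jmath}/2$. The upper bound in (3) then gives $V_k-V_{\hat\jmath}\ge C_2p_{\hat\jmath}$, so $R(\hat h)\le V_k$.

If $\hat\jmath<k$, the selection rule gives $\hat V_{\hat\jmath}-\hat V_k\le\kappa p_k$. The lower bound in (3) then gives $V_{\hat\jmath}\le V_k+2(\kappa+C_1)p_k$, so $R(\hat h)\le V_k+Cp_k$.

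If $\hat\jmath=k$, the claim is (6). ∎

*Proof of Corollary 1(i).* We may assume $n>L$. Let $s_k$ be the least scale with $\beta_k\le b_{s_k}$, so that $b_{s_k}\le2(\beta_k+L/n)$. For each scale $s$ arising in this way, let $\mathcal G_s$ be the largest $\mathcal H_k$ with $\beta_k\le b_s$. These classes form a hierarchy, and $\mathcal H_k\subseteq\mathcal G_{s_k}$. Take
$$t_s=\begin{cases}b_s\big(1+2\log(s^*-s+2)/L\big)&s\le s^*,\\ b_s&s>s^*.\end{cases}$$
The sequence is nondecreasing because $L\ge2\log2$. The sum in (2) is at most $\delta\sum_{i\ge2}i^{-2}\le\delta$. Finally, $s^*+2\le\log(16n)$ gives $t_s\le2\rho b_s$. If $\beta_k>\sqrt{L/n}$, then $s_k$ is slow and $t_{s_k}\le2\beta_k$. Theorem 1 now applies. ∎

## 6 Matching Lower Bound

We place one quadratic problem at each scale, with independent noise across scales. Let $\xi\in\{-1,1\}^{\mathcal S}$, let $\mathcal H=\{u\in\mathbb R^{\mathcal S}:\|u\|_1\le1\}$, and define
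$$l(\xi,u)=\tfrac12+\tfrac1{10}\big(\|u\|_*^2-2\langle u,\xi\rangle\big),\qquad\|u\|_*^2=\sum_{s\in\mathcal S}2^{-s}u_s^2.$$
This loss lies in $[0,1]$. Put $h_0=0$ and $\mathcal G_s=\{u\in\mathcal H:u_r=0\text{ for all }r>s\}$.

### 6.1 Each class is learnable

Let $\theta$ and $\hat\theta$ be the true and empirical means of $\xi$. Let $u^*$ and $\hat u$ minimize the true and empirical risks over $\mathcal G_s$. Since $\mathcal G_s$ is convex, the empirical risk of $u^*$ exceeds that of $\hat u$ by at least $\frac1{10}\|\hat u-u^*\|_*^2$. Therefore
$$10\big(R(\hat u)-R(u^*)\big)\le2\langle\hat u-u^*,\hat\theta-\theta\rangle-\|\hat u-u^*\|_*^2\le\sum_{r\le s}2^r(\hat\theta_r-\theta_r)^2.$$
By Hoeffding's inequality, the bound $(\hat\theta_r-\theta_r)^2\le\frac2n\big(L+(s-r+2)\log2\big)$ fails with probability at most $\delta2^{-(s-r+1)}$. With probability at least $1-\delta$ it holds for all $r\le s$, and then the last sum is at most
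$$\frac{2^{s+1}}n(2L+6\log2)\le10\,b_s.$$
So the classes form a hierarchy.

### 6.2 The trade-off between scales

Fix an algorithm with $\epsilon_h^*\le t_s$ on $\mathcal G_s$, and call its output $\hat u$. By a limiting argument, we may assume that all $t_s$ are positive. Define
$$\theta_s=\sqrt{50t_s/2^s},\qquad\mathcal S'=\{s\in\mathcal S:2^s\theta_s\le1\}.$$

Let $\mathbb P_0$ be the law of the experiment when $\xi$ is uniform. The minimizer is then $0$, which belongs to every class, and the error of $u$ is $\|u\|_*^2/10$. So the event
$$E=\big\{|\hat u_s|\le2^s\theta_s/\sqrt5\text{ for all }s\in\mathcal S\big\}$$
satisfies $\mathbb P_0[E^c]\le\delta$.

For $s\in\mathcal S'$, let $\mathbb P_s$ be the law when the coordinates of $\xi$ are independent, $\xi_s$ has mean $\theta_s$, and the others have mean zero. The minimizer is $2^s\theta_se_s\in\mathcal G_s$, where $e_s$ is the coordinate vector. The error of $u$ is $\|u-2^s\theta_se_s\|_*^2/10$. An error of at most $t_s$ forces $|\hat u_s-2^s\theta_s|\le2^s\theta_s/\sqrt5$, which is impossible on $E$. Hence $\mathbb P_s[E^c]\ge3/4$.

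Under $\mathbb P_0$, the densities $\Lambda_s=d\mathbb P_s/d\mathbb P_0$ are independent. They have mean $1$ and second moment $(1+\theta_s^2)^n\le e^{n\theta_s^2}$. Put $\Sigma=\sum_{s\in\mathcal S'}e^{-n\theta_s^2}$. If $\mathcal S'$ is nonempty, mix the laws $\mathbb P_s$ with weights $e^{-n\theta_s^2}/\Sigma$. The density of the mixture has second moment at most $1+1/\Sigma$, so (1) gives $9/16\le\delta(1+1/\Sigma)$. Thus $\Sigma\le3.2\delta\le0.8$, and
$$\sum_{s\in\mathcal S'}e^{-10n\theta_s^2}\le0.8^9\cdot3.2\delta\le\delta/2.$$

For $s\notin\mathcal S'$, we have $n\theta_s^2>n4^{-s}\ge4^{s^*-s}L$. These scales contribute at most $\sum_{i\ge0}\delta^{10\cdot4^i}\le\delta/2$. Since $10n\theta_s^2=500nt_s/2^s$, Theorem 2 follows. ∎

*Proof of Corollary 1(ii).* Use all $M=s^*+1$ fast scales, with benchmarks $b_s$, and let $t_s=\sup_{h\in\mathcal G_s}\epsilon_h^*$. Some term of the sum in Theorem 2 is at most $\delta/M$. At that scale,
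$$t_s\ge\frac{b_s}{500}\Big(1+\frac{\log M}L\Big).$$
If $L\ge\sqrt n$, then $\rho\le3$. Otherwise $4^M>n/L>\sqrt n$, so $\log(16n)\le6M$. In both cases $\rho\le3(1+\log M/L)$. It remains to use $b_s+L/n\le2b_s$. ∎

## 7 Discussion

Theorems 1 and 2 give, up to constants, the best guarantee that follows from the minimax errors of nested classes, for errors above $L/n$. A particular loss may allow more, and we do not describe the exact achievable region of every loss.

Our benchmark is the error of a learner that has discarded all hypotheses outside a class $\mathcal G$. Section 7 of [17] considers a different quantity, the *compound bound*, which is the infimum of $\sup_{h\in\mathcal G}\epsilon_h^*$ over achievable learning error functions. There the learner is promised that a minimizer over all of $\mathcal H$ lies in $\mathcal G$. Such a promise can reveal information about $P$, and no analogue of Corollary 1 holds for this benchmark.

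**Theorem 4.** *For every $0<\gamma\le1/(32\sqrt n)$, there is a loss on $\{h_1,h_2,h_3\}$ for which the compound bounds of $\{h_1\}$ and $\{h_1,h_2\}$ are $0$ and at most $\gamma$, while every achievable learning error function satisfies*
$$\epsilon_{h_1}^*\ge\gamma\qquad\text{or}\qquad\epsilon_{h_2}^*\ge1/(32\sqrt n).$$

For fixed $\delta$ and $\gamma=n^{-3/4}/32$, the price is of order at least $n^{1/4}$, even after adding $L/n$ to both bounds.

*Proof.* Let $y\in\{-1,1\}$ have mean $\theta$, and put
$$l(y,h_1)=\tfrac12+\tfrac y8,\qquad l(y,h_2)=\tfrac12,\qquad l(y,h_3)=\tfrac12+\tfrac y4+\gamma.$$
Then $h_1$ is optimal exactly when $-8\gamma\le\theta\le0$, and $h_2$ is optimal exactly when $\theta\ge0$. Always returning $h_1$, or always returning $h_2$, gives the stated compound bounds.

Suppose $\epsilon_{h_1}^*<\gamma$. At $\theta=-8\gamma$, the algorithm must avoid $h_2$ with probability at least $3/4$. Compare this with $\theta'=1/(4\sqrt n)$. The Kullback–Leibler divergence between the two samples is at most $n(\theta-\theta')^2/(1-\theta'^2)\le4/15$, so their total variation distance is below $1/2$. At $\theta'$, the algorithm therefore avoids $h_2$ with probability greater than $\delta$. Its error is then at least $\theta'/8$. ∎

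Our results do not cover benchmarks whose learners may output hypotheses outside the class. It would also be useful to attain the factor $\rho$ without knowing the minimax errors, and to decide whether the exponent $2$ in Theorem 3(c) can be lowered to $1$.

## References

[1] S. Arlot and P. L. Bartlett. Margin-adaptive model selection in statistical learning. *Bernoulli*, 17(2):687–713, 2011.

[2] P. L. Bartlett. Fast rates for estimation error and oracle inequalities for model selection. *Econometric Theory*, 24(2):545–552, 2008.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] S. Boucheron and P. Massart. A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields*, 150:405–433, 2011.

[5] A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

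[6] J. F. C. Kingman. On the genealogy of large populations. *Journal of Applied Probability*, 19A:27–43, 1982.

[7] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6):2593–2656, 2006.

[8] W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44(5):1974–1980, 1998.

[9] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[10] N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. In *AISTATS*, 2017.

[11] S. Mendelson. Lower bounds for the empirical minimization algorithm. *IEEE Transactions on Information Theory*, 54(8):3797–3803, 2008.

[12] D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9(1):130–134, 1981.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

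[14] V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 24(6):2477–2498, 1996.

[15] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

[16] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[17] Q. Yu and S. Avestimehr. Agnostic transfer learning. Manuscript.

## A Proof of Theorem 3

Let $A$ be the given learner, and put $\Gamma=2^{10}B$. Note that $B\ge1$ and $BL=nb$. All three parts are trivial if $b>1$, so assume $b\le1$.

### A.1 The variance bound

Put $g=l_h-l_{h'}$, $u=g-P[g]$ and $v=P[u^2]$. For $|a|\le\frac14$, define the distribution $P_a=(1+au)P$, whose density is at least $\frac12$. Let $F(a)=\inf_{f\in\mathcal G}P_a[l_f]$. We first show that the learner limits the curvature of $F$.

Suppose $|a\pm\eta|\le\frac14$ and $\eta^2v\le L/(16n)$. The density of $P_{a+\eta}^n$ with respect to $P_{a-\eta}^n$ has second moment at most $(1+8\eta^2v)^n\le\delta^{-1/2}$. If no hypothesis in $\mathcal G$ were within $b$ of optimal for both distributions, then (1), applied to the event that $A$ succeeds for $P_{a+\eta}$, would give $9/16\le\sqrt\delta$. This is false. So such a hypothesis exists, and evaluating it under $P_a$ gives
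$$2F(a)-F(a+\eta)-F(a-\eta)\le2b.\tag{7}$$

Set $\tau=1/(128B)$, $k=\lfloor4\tau\sqrt{nv/L}\rfloor+1$ and $\eta=\tau/k$. Sum (7) at the points $a=i\eta$ with $|i|<k$, using weights $k-|i|$. This gives
$$2F(0)-F(\tau)-F(-\tau)\le2bk^2\le4b+64B\tau^2v=4b+\tau v/2.$$
On the other hand,
$$F(\tau)+F(-\tau)\le P_\tau[l_{h'}]+P_{-\tau}[l_h]=2F(0)+\Delta(P,h)+\Delta(P,h')-\tau v.$$
Together these give $v\le256B\big(\Delta(P,h)+\Delta(P,h')+4b\big)$. Since $P[g]^2\le|P[g]|\le\Delta(P,h)+\Delta(P,h')$, part (a) follows. ∎

By homogeneity, every finite measure $Q$ therefore satisfies
$$Q[(l_h-l_{h'})^2]\le\Gamma\big(\Delta(Q,h)+\Delta(Q,h')+b|Q|\big).\tag{8}$$

### A.2 The bound on overfitting

Put $\gamma=e^{-12}$, $N=\lceil32n/\gamma\rceil$ and $\lambda_0=N/(8\Gamma)$. The following lemma, proved in Appendix B, treats the sample size $N$.

**Lemma 2.** *For every $P$, every $h^*\in\mathcal G$ with $\Delta(P,h^*)\le b$, and every $0\le\lambda\le\lambda_0$,*
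$$\mathbb E\,e^{\lambda\Delta(\hat P_N,h^*)}\le e^{13\lambda b}.$$

To reach smaller sample sizes, we resample repeatedly. Each round adds little overfitting, while the number of original points that survive decreases.

**One round.** Let $h\in\mathcal G$ be arbitrary, choose $h^*$ as in Lemma 2, and put $g=l_h-l_{h^*}$. Then
$$\Delta(\hat P_N,h)=\hat P_N[g]+\Delta(\hat P_N,h^*).$$
We have $P[g]\le\Delta(P,h)$, and $P[g^2]\le\Gamma(\Delta(P,h)+2b)$ by part (a). For $0\le\lambda\le\lambda_0/2$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb E\,e^{2\lambda\hat P_N[g]}\le\exp\big(2\lambda P[g]+4\lambda^2P[g^2]/N\big).$$
By Cauchy–Schwarz and Lemma 2,
$$\mathbb E\,e^{\lambda\Delta(\hat P_N,h)}\le\exp\Big(\lambda\Big(1+\frac\lambda{4\lambda_0}\Big)\Delta(P,h)+14\lambda b\Big).\tag{9}$$

**Many rounds.** Let $Q_0=P$, and let $Q_{i+1}$ be the empirical measure of $N$ draws from $Q_i$. Put $T=\lceil6N/m\rceil$ and $\lambda=\lambda_0/(4T)$. Apply (9) conditionally $T$ times, starting from the last round. As long as the coefficient of $\Delta$ is at most $2\lambda$, each application multiplies it by at most $1+1/(8T)$. It therefore stays below $2\lambda\le\lambda_0/2$, and
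$$\mathbb E\,e^{\lambda\Delta(Q_T,h)}\le\exp\big(2\lambda\Delta(P,h)+28T\lambda b\big).\tag{10}$$

**Counting the survivors.** Write $Q_T=\sum_{i\le N}q_i\delta_{\xi_i}$, where $\delta_\xi$ is a point mass and the $\xi_i$ are the draws of the first round. The weights $q_i$ depend only on the resampling indices, so they are independent of the $\xi_i$. Let $D$ be the number of nonzero weights.

Trace the $N$ final draws backwards. A set of $d$ distinct draws has, in expectation,
$$N\big(1-(1-1/N)^d\big)\le d-\frac{d(d-1)}{3N}$$
distinct parents, by three terms of inclusion–exclusion. Let $y_i$ be the expected number of distinct ancestors after $i$ steps, minus one. Then $y_0=N-1$, and Jensen's inequality gives $y_{i+1}\le y_i-y_i^2/(3N)$. Hence $y_i\le3N/(i+1)$. In particular $\mathbb E[D-1]\le3N/T\le m/2$, and so $\mathbb P[D\le m]\ge\frac12$.

Condition on weights with $D\le m$. Then $Q_T$ is distributed as a fixed weighted average of $m$ i.i.d. points. Averaging over all permutations of these points gives $\hat P_m$. By convexity,
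$$\mathbb E\,e^{\lambda\Delta(\hat P_m,h)}\le\mathbb E\big[e^{\lambda\Delta(Q_T,h)}\mid D\le m\big]\le2\,\mathbb E\,e^{\lambda\Delta(Q_T,h)}.$$
By (10) and Markov's inequality, with probability at least $1-e^{-x}$,
$$\Delta(\hat P_m,h)\le2\Delta(P,h)+28Tb+(x+\log2)/\lambda.$$
Since $T\le7N/m$, we have $Tb\le CBL/m$ and $1/\lambda\le CB/m$. This proves part (b). ∎

### A.3 Learning from fewer samples

If $m<72L$, then $(n/m)^2b\ge L/m>1/72$, and any output suffices. Otherwise, form three blocks of $\lfloor m/3\rfloor\ge m/4$ samples. Let $\hat P$ be the empirical measure of the first block, and put $\alpha=m/(16n)$.

Generate two synthetic samples of size $n$. Independently for each synthetic point, take the next unused point of the second block with probability $\alpha$, and otherwise draw from $\hat P$. Run $A$ on both samples. Return the output with the smaller empirical risk on the third block. If the second block runs out, return any member of $\mathcal G$.

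The number of fresh points requested is binomial with mean $m/8$. By the Chernoff bound, the block runs out with probability at most $e^{-m/24}\le\delta/16$. We charge this probability and analyze the procedure with an unlimited second block.

Given the first block, the two samples are independent and i.i.d. from $P'=\alpha P+(1-\alpha)\hat P$. Except with probability $\delta^2\le\delta/4$, at least one output $f$ satisfies $\Delta(P',f)\le b$. Fix $h^*\in\mathcal G$ with $\Delta(P,h^*)\le b$. Then
$$\alpha\big(R(f)-R(h^*)\big)\le b+(1-\alpha)\hat P[l_{h^*}-l_f]\le b+\Delta(\hat P,h^*).$$
By part (b) with $x=3L$, the right side is at most $C(n/m)b$, except with probability $\delta/16$. Hence $\Delta(P,f)\le C(n/m)^2b$.

Finally, apply (4), which uses only part (a), to the two outputs and the third block, with $x=3L$. Except with probability $\delta/8$, the returned hypothesis $\hat h$ satisfies
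$$\Delta(P,\hat h)\le3\Delta(P,f)+b+CBL/m\le C(n/m)^2b.$$
The failure probabilities sum to $\delta/2$, which proves part (c). ∎

## B Proof of Lemma 2

We run the learner on a randomly weighted sample. It must nearly attain the overfitting available in that sample, although it learns little about the weights. This leads to an inequality that bounds the overfitting in terms of itself.

Define
$$W(Q)=\Delta(Q,h^*)+b|Q|.$$
Like $\Delta$, this is a supremum of linear functions of $Q$. It satisfies $0\le W(Q)\le2|Q|$ and $W(P)\le2b$.

Let $\xi_1,\dots,\xi_N$ be i.i.d. from $P$, and let $w_1,\dots,w_N$ be independent standard exponential variables. Put
$$Q=\frac1N\sum_iw_i\delta_{\xi_i},\qquad M=\mathbb E\,e^{\lambda_0W(Q)}.$$
We have $1\le M<\infty$, because $\lambda_0\le N/6$. Since $\mathbb E[Q\mid\xi]=\hat P_N$, Jensen's inequality gives $\mathbb E\,e^{\lambda_0\Delta(\hat P_N,h^*)}\le M$.

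**Step 1: Running the learner.** Given $(\xi,w)$, draw independent counts $c_i\sim\mathrm{Poisson}(\gamma w_i)$. List each $\xi_i$ exactly $c_i$ times, in uniformly random order. Let $f$ be the output of $A$ on the first $n$ entries, or let $f=h^*$ if the list is shorter.

Given $(\xi,w)$, the length of the list is Poisson with mean $\gamma N|Q|$. Given also the length, the entries are i.i.d. from $Q/|Q|$. If $|Q|\ge\frac12$, the mean is at least $16n$, and Chebyshev's inequality shows that the list is too short with probability at most $\frac19$. So, with conditional probability at least $\frac89\cdot\frac34=\frac23$, we have $\Delta(Q,f)\le b|Q|$. On that event,
$$W(Q)\le Q[g],\qquad\text{where }g=l_{h^*}-l_f+2b.$$
The event $|Q|<\frac12$ has probability at most $e^{-N(\log2-1/2)}\le e^{-N/6}$, and on it $e^{\lambda_0W(Q)}\le e^{N/6}$. Therefore
$$M\le1+\tfrac32\,\mathbb E\,e^{\lambda_0Q[g]}.\tag{11}$$

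**Step 2: Conditioning on what the learner saw.** Let $\mathcal F$ be generated by the counts, the points $\xi_i$ with $c_i\ge1$, the ordering of the list, and the randomness of $A$. Then $f$ is $\mathcal F$-measurable.

The counts are i.i.d., with $\mathbb P[c_i=c]=\gamma^c/(1+\gamma)^{c+1}$. Given $\mathcal F$, the weights are independent, and $w_i$ has the Gamma distribution with shape $1+c_i$ and rate $1+\gamma$. The $N_0$ points with $c_i=0$ remain i.i.d. from $P$ and independent of the weights. Thus
$$\bar Q:=\mathbb E[Q\mid\mathcal F]=\frac1{(1+\gamma)N}\Big(\sum_{c_i\ge1}(1+c_i)\delta_{\xi_i}+N_0P\Big).$$

Put $z(\xi)=\lambda_0g(\xi)/((1+\gamma)N)$. Since $|g|\le3$, we have $|z|\le\frac12$, and so $(1-z)^{-1}\le1+z+2z^2$. In $\mathbb E[e^{\lambda_0Q[g]}\mid\mathcal F]$, an index with $c_i\ge1$ contributes the factor $(1-z(\xi_i))^{-(1+c_i)}$. An index with $c_i=0$ contributes $P[(1-z)^{-1}]$. Multiplying these factors gives
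$$\mathbb E\big[e^{\lambda_0Q[g]}\mid\mathcal F\big]\le\exp\Big(\lambda_0\bar Q[g]+\frac{2\lambda_0^2}N\bar Q[g^2]\Big).$$

By the definition of $g$, and by (8) applied to $\bar Q$,
$$\bar Q[g]\le2W(\bar Q)-\Delta(\bar Q,f),$$
$$\bar Q[g^2]\le2\Gamma\big(W(\bar Q)+\Delta(\bar Q,f)\big)+8b^2|\bar Q|\le4\Gamma\big(W(\bar Q)+\Delta(\bar Q,f)\big).$$
Since $2\lambda_0/N=1/(4\Gamma)$, the terms containing $\Delta(\bar Q,f)$ cancel. We obtain
$$\mathbb E\,e^{\lambda_0Q[g]}\le\mathbb E\,e^{3\lambda_0W(\bar Q)}.\tag{12}$$

**Step 3: Amplifying the observed points.** We construct a second copy of $Q$ in which the observed points have large weights. Draw $w_i'$ given $c_i$, independently of everything else, as follows. If $c_i=c\ge1$, let $w_i'$ equal $6c+5$ plus a standard exponential variable. At each point $y\ge0$, these cases contribute a total density of at most
$$e^{-y}\sum_{c\ge1}\gamma^ce^{6c+5}\le e^{-y}\sum_{c\ge1}e^{-c}<e^{-y}.$$
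We can therefore choose the law of $w_i'$ given $c_i=0$ so that $w_i'$ is unconditionally standard exponential. Its conditional mean $a$ in that case is at most $1/\mathbb P[c_i=0]=1+\gamma$.

The counts are independent of the points, so $Q'=\frac1N\sum_iw_i'\delta_{\xi_i}$ has the same law as $Q$. Moreover,
$$U:=\mathbb E[Q'\mid\mathcal F]=\frac1N\Big(6\sum_{c_i\ge1}(1+c_i)\delta_{\xi_i}+aN_0P\Big).$$
Comparing the two conditional means gives
$$(1+\gamma)\bar Q=\frac16U+\Big(1-\frac a6\Big)\frac{N_0}NP.$$
Convexity and homogeneity imply $W(\bar Q)\le\frac16W(U)+2b$. Jensen's inequality then gives
$$\mathbb E\,e^{3\lambda_0W(\bar Q)}\le e^{6\lambda_0b}\big(\mathbb E\,e^{\lambda_0W(U)}\big)^{1/2}\le e^{6\lambda_0b}\sqrt M.\tag{13}$$

Combining (11), (12) and (13) yields $M\le1+\frac32e^{6\lambda_0b}\sqrt M$. Since $1\le M<\infty$, it follows that $M\le7e^{12\lambda_0b}$. Also $\lambda_0b=NL/(2^{13}n)>\log7$, so $M\le e^{13\lambda_0b}$. This proves the lemma for $\lambda=\lambda_0$, and Jensen's inequality extends it to all $0\le\lambda\le\lambda_0$. ∎
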